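\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\mueff}{\mu_{\rm eff}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Hessian at the global minimum of a pinned elastic manifold:\\
a proof by Gaussian comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an elastic manifold on a fixed finite periodic lattice, confined by a parabola of
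curvature $\mu>0$ and pinned by a smooth Gaussian potential with isotropic increments in
$N\to\infty$ dimensions. Fyodorov and Le Doussal found by the replica method that the Hessian at
the global energy minimum obeys a deformed semicircle equation with a renormalized curvature
$\mueff$. We give a short proof of this result, including the off-diagonal Green function, for
every $\mu>0$. We recover their values of $\mueff$ in the replica-symmetric, full RSB and one-step
RSB phases. The gap of the limiting density closes quadratically above the Larkin mass and is zero
in the full RSB phase. Under one further smoothness condition we also obtain their quartic law at a
non-degenerate one-step transition. The probabilistic input is Gaussian concentration and the
inequalities of Slepian and Sudakov--Fernique. We use neither the Kac--Rice formula nor the cavity
method, and we assume no form of the Parisi formula.
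\end{abstract}

\section{Introduction}

\subsection{The model and what is known about it}

An elastic manifold in a random medium is shaped by two competing terms: elasticity favours flat
configurations, and disorder favours rough ones. Let $\Omega=(\mathbb Z/L\mathbb Z)^d$ be the
internal space, with $d=0$ standing for a single point. A configuration is
$u=(u_x)_{x\in\Omega}$ with $u_x\in\R^N$, and its energy is
\begin{equation}\label{H}
\cH(u)=\frac12\sum_{x,y}(\mu+A)_{xy}\,u_x\cdot u_y+\sum_x V_x(u_x),\qquad \mu>0 .
\end{equation}
The standard elasticity matrix is $A=-t_0\Delta$, with $\Delta$ the lattice Laplacian and $t_0>0$.
We allow any finite set $\Omega$ and any real symmetric $A$ which has lowest eigenvalue $0$ and
commutes with a transitive group of permutations of $\Omega$. This includes long-range elasticity.
The $V_x$ are independent centred Gaussian fields with
\begin{equation}\label{cov}
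\E\,(V_x(w)-V_x(w'))^2=N\,D\big(|w-w'|^2/N\big),\qquad D(q)=2\,(B(0)-B(q)),
\end{equation}
as is the case when the covariance is $NB(|w-w'|^2/N)$. The assumptions on $B$ are given in
Section~\ref{sec:corr}. Throughout, $N\to\infty$ with $\Omega,A,B,\mu$ fixed, and $n=N|\Omega|$.

M\'ezard and Parisi \cite{MP} solved the model in this limit by the replica method. At zero
temperature replica symmetry is broken (RSB) below a critical curvature $\mu_c$, the Larkin mass.
Fyodorov and Le Doussal \cite{FLD}, extending their work on $d=0$ \cite{FLD0}, combined this
solution with a second set of replicas to compute the spectrum of the Hessian
$\mathcal K(u)=\nabla^2\cH(u)$ at the global minimum $u_0$.\footnote{The factor $\frac12$ in
\eqref{H} is the normalization that gives the Hessian studied in \cite{FLD}.}

Xu and Zeng \cite{XZ} proved the predicted spectral density of the manifold for stationary
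potentials and $\mu>\mu_c$. They count critical points by the Kac--Rice formula, and rely on the
determinant asymptotics and complexity computation of Ben Arous, Bourgade and McKenna \cite{BBM}.
As they explain, that method is not expected to work below $\mu_c$, where we know of no earlier
proof. The free energy at positive temperature was obtained by Ben Arous and Kivimae
\cite{BK1,BK2}, using the cavity method, the Ghirlanda--Guerra identities and the synchronization
of overlaps.

\subsection{Aim of the paper}

Our aim is a single elementary proof for all $\mu>0$. It has three steps.

First, each block $\nabla^2V_x$ is a GOE matrix plus a scalar $\tau_x$. The spectrum of the GOE
part concentrates at speed $N^2$, so it is the same at all relevant configurations, including
$u_0$. Only the numbers $\tau_x$ at $u_0$ remain to be found.

Second, $V_x+\eps N\tau_x$ is again a field of the type \eqref{cov}. Hence $\tau_x$ at $u_0$ is
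determined by a lower bound on $\max(-\cH)$ and an upper bound on the same quantity for the
perturbed field. The upper bound is one application of the Sudakov--Fernique inequality.

Third, we prove the lower bound, which is usually the hard half of such a formula. We look at a
covariance for which the bound fails by the largest amount, up to a small penalty. Unless this
covariance is essentially quadratic, we can either split it in two or deform it by Slepian's
inequality, and so find a worse one. The quadratic case is the random matrix problem of the first
step.

For $\mu\ge\mu_c$ the extremal argument is not needed. The two bounds then amount to comparing $V$
with a linear field and with a quadratic field.

\section{Summary of the main results}

\subsection{The Hessian at a generic point}

We write $\tr$ for the trace of an $N\times N$ block and $\Tr$ for the trace over $\Omega$. The
Green function of the Hessian is
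\[
\mathcal G(x,y;\lambda,u)=\frac1N\tr\big[(\lambda-\mathcal K(u))^{-1}\big]_{xy},
\qquad\lambda\notin\R .
\]
Put $J=4B''(0)$ and
\[
I_l(m)=\frac1{|\Omega|}\Tr\,(m+A)^{-l}\quad(l\ge1),\qquad
I_0(m)=\frac1{|\Omega|}\log\det(m+A).
\]
By transitivity every diagonal entry of $(m+A)^{-1}$ equals $I_1(m)$. For non-real $z$ the deformed
semicircle equation
\begin{equation}\label{pastur}
s=\frac1{|\Omega|}\Tr\,(z-A-Js)^{-1}
\end{equation}
has a unique solution $s(z)$ with $\operatorname{Im}s\operatorname{Im}z\le0$, and
$s(z)=\int\rho_J(da)/(z-a)$ for a compactly supported probability measure $\rho_J$ \cite{Pastur}.
Define
\begin{equation}\label{G}
G(z)=(z-A-Js(z))^{-1},\qquad \Psi(m)=m+JI_1(m).
\end{equation}
At a deterministic configuration $u$ the Green function converges to $G_{xy}(\lambda-\mu)$; this
follows from Lemma~\ref{lem:rmt} and \eqref{split} below. The function $\Psi$ is strictly convex on
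$(0,\infty)$. Its minimum is at the Larkin mass, defined by $JI_2(\mu_c)=1$.

\subsection{Correlations of the landscape and the order parameter}\label{sec:corr}

We assume throughout that, for a nonzero measure $\nu$ on $(0,\infty)$,
\begin{equation}\label{B}
-B'(q)=\int\kappa\,e^{-\kappa q}\,\nu(d\kappa),\qquad\int(\kappa+\kappa^3)\,\nu(d\kappa)<\infty .
\end{equation}
The first relation is Schoenberg's general form of a correlator which exists in all dimensions and
has $B'(\infty)=0$. The second says that $B'(0)$ and $B'''(0)$ are finite, and it makes $V_x$ twice
continuously differentiable. The exponential correlator and all the power laws
$B'(q)\propto-(c+q)^{-\gamma}$, $\gamma>0$, of \cite{FLD} are included, whether short-ranged or
long-ranged.

Let $M$ be the inverse function of $I_1:(0,\infty)\to(0,\infty)$, with $M(0)=\infty$. It is
decreasing and strictly convex, and
\begin{equation}\label{M}
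1/y-\|A\|\le M(y)\le1/y,\qquad M'(I_1(m))=-1/I_2(m).
\end{equation}
The order parameter is the minimizer $\chi$ of
\begin{equation}\label{P}
\cP_B[\chi]=\frac14\int_0^\infty\big[\,4B''(q)\chi(q)+M(\chi(q))-\mu\,\big]\,dq
\end{equation}
over continuous, concave, nondecreasing functions $\chi:[0,\infty)\to[0,I_1(\mu)]$. It exists and
is unique (Lemma~\ref{lem:var}). We set
\[
\cP=\cP_B[\chi],\qquad m_*=M(\chi(0)),\qquad \pi=-\chi''\ \text{(a measure on $(0,\infty)$)}.
\]
In the replica language of \cite{FLD}, $q$ is the squared distance between two replicas,
$v=2\chi'(q)$ is the rescaled Parisi parameter, $M(\chi(q))$ is the running mass $\mu+[\sigma]$,
and $m_*=\mu+\Sigma_c$. The phase is \emph{replica-symmetric} if $\pi=0$, and \emph{one-step RSB}
if $\pi$ is a single atom. We call it \emph{full RSB} if $\supp\pi$ accumulates at $0$.

\subsection{The Hessian at the global energy minimum}

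\begin{theorem}\label{thm:main}
Let $A$ be as in \eqref{H}, let $B$ satisfy \eqref{B}, and let $\mu>0$. For all $x,y\in\Omega$ and
non-real $\lambda$,
\begin{equation}\label{main}
\mathcal G(x,y;\lambda,u_0)\longrightarrow G_{xy}(\lambda-\mueff),\qquad
\mueff=\Psi(m_*)=m_*+4B''(0)I_1(m_*),
\end{equation}
in probability and in mean. In particular the empirical spectral measure of $\mathcal K(u_0)$
converges to $\rho_J$ shifted by $\mueff$. Moreover $m_*\ge\max(\mu,\mu_c)$, and the lower edge of
the limiting measure is
\begin{equation}\label{edge}
\lambda_e=\Psi(m_*)-\Psi(\mu_c).
\end{equation}
At this edge the limiting Green function equals $-(\mu_c+A)^{-1}$.
\end{theorem}

To tell the phases apart, define $m_c(q)$ by $4B''(q)I_2(m_c(q))=1$, and put
\begin{equation}\label{crit}
\cA(q)=3\Big(1-\frac{I_2I_4}{2I_3^2}\Big)B'''(q)^2-B''(q)B''''(q),\qquad I_l=I_l(m_c(q)).
\end{equation}

\begin{theorem}\label{thm:phases}
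Under the same assumptions the following hold.
\begin{enumerate}
\item[(i)] The phase is replica-symmetric if and only if $\mu\ge\mu_c$. Then $\mueff=\Psi(\mu)$.
The gap is positive for $\mu>\mu_c$, and
$\lambda_e=JI_3(\mu_c)(\mu-\mu_c)^2+O((\mu-\mu_c)^3)$.
\item[(ii)] In the full RSB phase $\mueff=\Psi(\mu_c)$ and $\lambda_e=0$. This phase occurs if
$\mu<\mu_c$ and $\cA(q)<0$ whenever $\mu<m_c(q)<\mu_c$. The two identities also hold if only
$\cA(q)\le0$ for these $q$.
\item[(iii)] In the one-step phase, with $\pi=\frac v2\delta_Q$ and $\Sigma_c=m_*-\mu$,
\begin{gather}
vQ=2\big(I_1(\mu)-I_1(m_*)\big),\qquad\Sigma_c=2v\big(B'(Q)-B'(0)\big),\label{one1}\\
I_0(m_*)-I_0(\mu)-\Sigma_cI_1(m_*)=v^2\big(B(0)-B(Q)+QB'(Q)\big),\label{one2}\\
\mueff=\mu+4B''(0)I_1(\mu)+2v\big(B'(Q)-B'(0)-QB''(0)\big).\label{one3}
\end{gather}
This phase occurs, with $\lambda_e>0$, if $\mu<\mu_c$ and $\cA>0$ on $(0,\infty)$.
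\item[(iv)] Suppose that $B^{(5)}(0)$ is finite and $\cA(0)>0$. For $\mu=\mu_c(1-\delta)$ with
$\delta>0$ small, the phase is one-step and
\begin{equation}\label{quartic}
\lambda_e=\frac{\mu_c\,\cA(0)^2}{36\,B'''(0)^4}
\Big(\frac{\mu_cI_3(\mu_c)}{I_2(\mu_c)}\Big)^3\delta^4+O(\delta^5).
\end{equation}
\end{enumerate}
\end{theorem}

These are the formulas of \cite{FLD}, where $s$ is called $ip$. As there, the gap refers to the
limiting density, and we make no claim about isolated eigenvalues. Also as there, $N\to\infty$ at
fixed $\Omega$. The formulas of \cite{FLD} for infinite or continuous manifolds result from
inserting the corresponding integrals for $I_l$ afterwards. For instance the first coefficient in
\eqref{crit} then becomes $2(3-d)/(4-d)$.

It is remarked in \cite{FLD} that the scalar equation \eqref{pastur} should extend to inhomogeneous
$A$. This is not so in general. For $A=\diag(0,a)$ the two sites decouple and each gives a
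semicircle of variance $J$, whereas for large $a$ equation \eqref{pastur} gives two bands of
variance close to $J/2$.

Several of our ingredients come from work on spherical spin glasses. The functional \eqref{P} is a
zero-temperature version of those in \cite{MP,BK2}. We write it, and its optimality conditions, in
the manner of Chen and Sen \cite{CS} and Jagannath and Tobasco \cite{JT}; the counting of contact
points in Section~\ref{sec:onestep} is also in \cite{JT}. The upper bound is Guerra's \cite{Guerra},
expressed through Ruelle's cascades \cite{Ruelle} as in \cite{ASS}. Uniform control of the Hessian
and the construction of ground states by orthogonal increments are due to Subag
\cite{Subag1,Subag2}. Sellke \cite{Sellke} found the bulk Hessian at spherical ground states by
differentiating the known ground state energy. The work closest to our lower bound is that of Huang
and Sellke \cite{HS}. They also cut the model at points of the support of the order parameter, and
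they treat the one-step pieces by a truncated second moment argument for critical points.
Proposition~\ref{prop:sph} replaces that step by an extremal argument which we have not found in
the literature.

The paper is organized as follows. Section~\ref{sec:der} proves \eqref{main}.
Section~\ref{sec:an} locates the edge, treats the three phases and discusses the spatial structure
of the Green function. Section~\ref{sec:con} concludes. The elementary properties of the
variational problem are proved in the Appendix.

\section{Derivation of the Green function by Gaussian comparison}\label{sec:der}

We use three classical facts \cite{AT}. Here $X,Y$ are separable centred Gaussian processes and $f$
is a deterministic continuous function on their index set.
\begin{itemize}
\item \emph{Slepian.} If $X,Y$ have equal variances and $\E X_aX_b\le\E Y_aY_b$ for all $a,b$, then
$\sup(X+f)$ stochastically dominates $\sup(Y+f)$.
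\item \emph{Sudakov--Fernique.} If $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$, then
$\E\sup(X+f)\le\E\sup(Y+f)$.
\item \emph{Concentration.} A $\sigma$-Lipschitz function of a standard Gaussian vector deviates
from its mean by more than $a$ with probability at most $2e^{-a^2/2\sigma^2}$. The same holds for a
finite $\sup(X+f)$, with $\sigma^2$ the largest variance of $X$.
\end{itemize}
An event is \emph{overwhelming} if it fails with probability at most $e^{-cN^2}$, for some $c>0$
and all large $N$. A \emph{net} is an $N^{-3}$-net of a subset of a ball of radius $N$, or a
product of $|\Omega|$ such nets. It has $e^{O(N\log N)}$ points, so overwhelming bounds with a
common $c$ hold simultaneously on a net.

\begin{lemma}\label{lem:net}
Let $X$ be a continuous centred Gaussian field on a ball of radius at most $N$ in $\R^N$, with
$\E(X(w)-X(w'))^2\le C|w-w'|^2$. With overwhelming probability, $|X(w)-X(w')|\le N^{-2}$ whenever
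$|w-w'|\le N^{-3}$.
\end{lemma}

\begin{proof}
By comparison with a linear field, the oscillation of $X$ on a ball of radius $2N^{-3}$ has mean
$O(N^{-5/2})$. Apply concentration, with $\sigma=O(N^{-3})$, around each point of a net.
\end{proof}

Only the increments of $V_x$ matter, so we normalize $V_x(0)=0$. Since $D(q)\le D'(0)q$, comparison
with a linear field also gives
\[
\E\sup_u\Big[-\sum_xV_x(u_x)-\frac\mu4|u|^2\Big]\le\frac{nD'(0)}{\mu}.
\]
Hence $\cH$ attains its minimum almost surely. Let $u_0$ be any measurable choice of minimizer.
From $\cH(u_0)\le0$ we get $\E|u_0|^2=O(N)$. So, with probability tending to one, $u_0$ lies in
\[
\mathcal B=\{u:\ |u_x|\le N^{2/3}\text{ for all }x\}.
\]

\subsection{Green function of the block matrix}

A GOE matrix of variance $J$ is a centred Gaussian symmetric matrix with
$\E W_{ij}W_{kl}=\frac JN(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. In the next lemma $J\ge0$
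is arbitrary. The limit is classical \cite{Pastur,KP}.

\begin{lemma}\label{lem:rmt}
Let $W=\bigoplus_xW_x$, with independent GOE blocks of variance $J$. Fix $\eps>0$, a non-real $z$
and a bounded Lipschitz function $f$. With overwhelming probability, for all $x,y$,
\[
\Big|\frac1N\tr\,[(z-A-W)^{-1}]_{xy}-G_{xy}(z)\Big|\le\eps,\qquad
\Big|\frac1N\tr\,[f(A+W)]_{xx}-\int f\,d\rho_J\Big|\le\eps .
\]
The lower edge of $\rho_J$ is $z_J=-\inf_{m>0}\,(m+JI_1(m))$.
\end{lemma}

\begin{proof}
For symmetric matrices $\|f(K)-f(K')\|_{HS}\le\|f\|_{\rm Lip}\|K-K'\|_{HS}$. So both normalized
traces are $O(1/N)$-Lipschitz functions of standard Gaussian variables, and it suffices to identify
their means. Let $R=(z-A-W)^{-1}$ and $r_{xy}=N^{-1}\tr R_{xy}$. Gaussian integration by parts
gives
\[
\E\,N^{-1}\tr W_xR_{xy}=J\,\E\,r_{xx}r_{xy}+O(1/N).
\]
By transitivity $s_N=\E r_{xx}$ does not depend on $x$. By concentration, $(z-A-W)R=1$ therefore
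implies $(z-A-Js_N)\,\E r=1+o(1)$. Since $\operatorname{Im}s_N\operatorname{Im}z\le0$, every limit
point of $s_N$ is the solution of \eqref{pastur}. Thus $\E r\to G(z)$. The statement for $f$
follows from the convergence of the Stieltjes transforms $s_N$.

The edge is clear for $J=0$. For $J>0$ put $m=Js-z$. Then \eqref{pastur} reads
\begin{equation}\label{branch}
-z=m+JI_1(m),\qquad G(z)=-(m+A)^{-1},
\end{equation}
and $m\to+\infty$ as $z\to-\infty$. The function $m+JI_1(m)$ is convex on $(0,\infty)$ with a
non-degenerate minimum. Its increasing branch has an analytic inverse, which continues $s$ as a
real function to $(-\infty,z_J)$ and has a square-root singularity at $z_J$. So $\rho_J$ has no
mass below $z_J$, and $z_J$ is in its support.
\end{proof}

\subsection{Optimality conditions}

We need the problem \eqref{P} on finite intervals too. Consider
\begin{equation}\label{gen}
\frac14\int_0^\ell\big[\,b(q)\chi(q)+M(\chi(q))-\mu\,\big]\,dq
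\end{equation}
over continuous, concave, nondecreasing $\chi$ with $0\le\chi\le I_1(\mu)$, in two cases. Either
$\ell=\infty$, $\mu>0$ and $b=4B''$. Or $\ell<\infty$, $\mu=0$ (so that $\chi$ has no upper
constraint), and $b\ge0$ is continuous and not identically zero. Any such $\chi$ can be written as
\[
\chi(q)=\chi(\ell)-\int(a-q)_+\,\pi(da),
\]
where $\pi=-\chi''$ on $(0,\ell)$, with an additional atom $\chi'(\ell-)$ at $\ell$ if
$\ell<\infty$.

\begin{lemma}\label{lem:var}
(a) There is a unique minimizer $\chi$, and $\chi(0)>0$. For $\ell<\infty$, the minimum and the
minimizer (in $L^1$) are continuous under uniform convergence of $b$.

(b) Put $h=b+M'(\chi)$ and $g(a)=-\int_0^a(a-q)h(q)\,dq$. Then $g\ge0$, and $g=g'=0$ at $0$ and on
$\supp\pi\cap(0,\ell)$.

(c) Let $a\in\supp\pi\cap(0,\ell)$. On $[0,a]$, and also on $[a,\ell]$ if $\ell<\infty$, the
restriction of $\chi$ minimizes $\int(b\psi+M(\psi))$ among all nonnegative concave nondecreasing
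$\psi$ on that interval.
\end{lemma}

The proof, by first variations, is in the Appendix. We record what the lemma gives for \eqref{P}.
Finiteness of the integral forces $\chi(\infty)=I_1(\mu)$. Hence $g''=-h\to1/I_2(\mu)>0$ at
infinity, and $\pi$ has bounded support. Let $Q=\sup(\{0\}\cup\supp\pi)$, so that $\chi=I_1(\mu)$
on $[Q,\infty)$. As $g''\ge0$ at the double zeros $0$ and $Q$,
\begin{equation}\label{stab}
JI_2(m_*)\le1,\qquad4B''(Q)I_2(\mu)\le1 .
\end{equation}
Finally $\int h\chi'=-\int g'\,d\pi=0$, that is, $4\int B''\chi'=m_*-\mu$. An integration by parts
turns this into
\begin{equation}\label{taustar}
\tau_*:=-4\int_0^\infty B'''\chi=J\chi(0)+m_*-\mu=\Psi(m_*)-\mu .
\end{equation}

\subsection{Green function at the global minimum}

The following two bounds are proved in Sections~\ref{sec:up} and~\ref{sec:low}. In both, $\chi$ is
the minimizer of \eqref{P}, and $o_P(N)$ denotes a term which, divided by $N$, tends to zero in
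probability.

\begin{proposition}\label{prop:up}
Let $\widetilde\cH$ be \eqref{H} with independent continuous centred Gaussian fields
$\widetilde V_x$ such that $\E\widetilde V_x(0)^2=O(N)$. Suppose they satisfy \eqref{cov} with
correlators $B_x$, where $-B_x'(q)=\int\kappa e^{-\kappa q}\nu_x(d\kappa)$ is finite at $q=0$. Then
\[
\max_{\mathcal B}\,(-\widetilde\cH)\le N\sum_x\cP_{B_x}[\chi]+o_P(N).
\]
\end{proposition}

\begin{proposition}\label{prop:low}
$-\cH(u_0)\ge n\cP-o_P(N)$.
\end{proposition}

\begin{proof}[Proof of \eqref{main}]
Let $U_x(d\kappa,w)$ be independent Gaussian noises, white in $\kappa$, with covariance
$Ne^{-\kappa|w-w'|^2/N}\nu(d\kappa)$. Realize the potential, together with an auxiliary field, as
\[
V_x(w)=\int\big[U_x(d\kappa,w)-U_x(d\kappa,0)\big],\qquad
\tau_x(w)=-\frac2N\int\kappa\,U_x(d\kappa,w).
\]
Differentiating the covariances at a point $w$ gives
\[
\E\,\partial_{ij}V_x\,\partial_{kl}V_x
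=\frac JN(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\qquad
\E\,\tau_x\partial_{ij}V_x=\frac JN\delta_{ij},\qquad\E\,\tau_x^2=\frac JN .
\]
Therefore
\begin{equation}\label{split}
\nabla^2V_x(w)=W_x(w)+\tau_x(w)\,\mathbf 1,
\end{equation}
where for each fixed $w$ the matrix $W_x(w)$ is GOE of variance $J$. Since $B'''(0)$ is finite,
Lemma~\ref{lem:net} applies to each entry of $W_x$. So $W_x$ moves by at most $1/N$ in operator
norm between a point and the nearest point of a net. Applying Lemma~\ref{lem:rmt} on a net of
$\mathcal B$, we find that the Green function of $A+\bigoplus_xW_x(u_x)$ converges to $G$ in
probability, uniformly over $u\in\mathcal B$. In particular it does so at $u_0$.

By \eqref{taustar} it remains to show that $\tau_x(u_{0,x})\to\tau_*$ in probability for each $x$.
At this one site replace $V_x$ by $V_x+\eps N\tau_x$. The new field has measure
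$(1-2\eps\kappa)^2\nu(d\kappa)$, so its correlator satisfies
\[
B_\eps''=B''+4\eps B'''+4\eps^2B'''',\qquad \cP_{B_\eps}[\chi]=\cP-\eps\tau_*+C\eps^2,
\]
with $C=4\int B''''\chi<\infty$. Evaluating the perturbed energy at $u_0$,
Proposition~\ref{prop:up} gives
\[
-\cH(u_0)-\eps N\tau_x(u_{0,x})\le n\cP-\eps N\tau_*+C\eps^2N+o_P(N).
\]
By Proposition~\ref{prop:low}, $\eps\,(\tau_*-\tau_x(u_{0,x}))\le C\eps^2+o_P(1)$. Taking $\eps$
small and of either sign proves the claim. Convergence in mean follows from
$|\mathcal G|\le1/|\operatorname{Im}\lambda|$.
\end{proof}

\subsection{Upper bound: comparison with a linear field}\label{sec:up}

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Piecewise linear interpolants of $\chi$ on $[0,Q]$ converge uniformly, and $\chi(0)>0$. So we may
assume that $\chi$ has slope $v_j/2$ on $[q_{j-1},q_j]$ and equals $I_1(\mu)$ beyond $q_k$, where
$0=q_0<\dots<q_k$ and $v_1>\dots>v_k>0$. The case $k=0$ is allowed. With $D_x=2(B_x(0)-B_x)$, put
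\[
\sigma_{j,x}=D_x'(q_j),\quad\theta_{j,x}=D_x(q_j)-q_j\sigma_{j,x},\quad
\Sigma_x(q)=4\int_q^\infty B_x''\chi',\quad\Gamma_j=\mu+A+\diag\Sigma_x(q_j).
\]
Then $\Gamma_{j-1}-\Gamma_j=v_j\diag(\sigma_{j-1,x}-\sigma_{j,x})$. By concavity,
$D_x(q)\le\sigma_{j,x}q+\theta_{j,x}$ for all $q\ge0$.

\emph{The cascade.} Take a tree with root at height $k$ and leaves $\alpha$ at height $0$.
Independently for each vertex of height $j\ge1$, its children carry as weights the points of a
Poisson process of intensity $e^{-v_ja}da$ on $\R$. Let $\omega_\alpha$ be the sum of the weights
on the path to $\alpha$.

If $(a_i)$ is such a process with parameter $v$ and the $X_i$ are i.i.d., then $(a_i+X_i)$ is the
same process shifted by $v^{-1}\log\E e^{vX}$. Also, $\max_ia_i$ has exponential moments of all
orders less than $v$. Give the vertices independent marks, with a law depending only on the height,
and apply these two facts from the leaves to the root. For a function $F_\alpha$ of the marks on
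the path to $\alpha$, we get
\begin{equation}\label{rpc}
\E\max_\alpha(\omega_\alpha+F_\alpha)-\E\max_\alpha\omega_\alpha=\E\,T_k\cdots T_1F,\qquad
T_jF=\frac1{v_j}\log\E_je^{v_jF},
\end{equation}
provided the right side is finite. Here $\E_j$ averages the mark at height $j-1$.

Let $Z_\alpha\in(\R^N)^\Omega$ and $Y_\alpha\in\R$ be sums of independent centred Gaussian marks
along the path. Each coordinate of $Z$ at site $x$ receives variance $\sigma_{k,x}$ at the root and
$\sigma_{j-1,x}-\sigma_{j,x}$ at height $j-1$. The variable $Y$ receives variance
$\frac N2\sum_x(\theta_{j,x}-\theta_{j-1,x})$ at height $j-1$. All of this is independent of
$\widetilde V$.

\emph{The comparison.} Fix $u^\circ$ and let $S=\{u:|u_x|=|u_x^\circ|\text{ for all }x\}$. On pairs
$(u,\alpha)$ with $u\in S$ consider the processes
\[
-\sum_x\widetilde V_x(u_x)+Z_\alpha\cdot u^\circ\qquad\text{and}\qquad Z_\alpha\cdot u+Y_\alpha .
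\]
Suppose $\alpha,\alpha'$ have their last common ancestor at height $j$, and put
$d_x=|u_x-u_x'|^2/N$. The variances of the two increments have the common term
$2\sum_x(\sigma_{0,x}-\sigma_{j,x})|u^\circ_x|^2$. The remaining terms are
\[
N\sum_xD_x(d_x)\ \le\ N\sum_x(\sigma_{j,x}d_x+\theta_{j,x}).
\]
Apply Sudakov--Fernique, conditionally on the weights, with
$f=\omega_\alpha-\frac12u\cdot(\mu+A)u$. By \eqref{rpc} the term $Z_\alpha\cdot u^\circ$
contributes $\frac12\sum_x\Sigma_x(0)|u_x|^2$, which is constant on $S$. Move it to the other side,
and then drop the constraint $u\in S$ there. This gives
\[
\E\max_S(-\widetilde\cH)\le\E\,T_k\cdots T_1\big(\tfrac12Z\cdot\Gamma_0^{-1}Z+Y\big).
\]

\emph{The Gaussian integrals.} The mark $\zeta$ of $Z$ at height $j-1$ has covariance
$(\Gamma_{j-1}-\Gamma_j)/v_j$. Hence $T_j$ maps $\frac12(z+\zeta)\cdot\Gamma_{j-1}^{-1}(z+\zeta)$
to $\frac12z\cdot\Gamma_j^{-1}z+\frac N{2v_j}\log(\det\Gamma_{j-1}/\det\Gamma_j)$. Using
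$\Gamma_k=\mu+A$ and $(D_x-qD_x')'=2qB_x''$, we obtain
\begin{equation}\label{guerra}
\frac1N\E\max_S(-\widetilde\cH)\le\sum_x\int_{q_k}^\infty B_x''\chi
+\sum_x\int_0^{q_k}qB_x''\chi'+\sum_{j=1}^k\frac1{2v_j}\log\frac{\det\Gamma_{j-1}}{\det\Gamma_j}.
\end{equation}
Put $m(q)=M(\chi(q))$ and $\Lambda_x=I_0(m)+\chi\,(\mu+\Sigma_x-m)$. The concave function
$\log\det$ lies below its tangent at $m(q_j)+A$, so $\log\det\Gamma_j\le\sum_x\Lambda_x(q_j)$, with
equality for $j=k$. For $j<k$ the coefficient of $\log\det\Gamma_j$ in \eqref{guerra} is positive,
since the $v_j$ decrease. Moreover $\Lambda_x'=-\chi'\,(4B_x''\chi+m-\mu-\Sigma_x)$. So the last
sum in \eqref{guerra} is at most
\[
\frac14\sum_x\int_0^{q_k}\big(4B_x''\chi+m-\mu-\Sigma_x\big).
\]
Since $\frac14\int\Sigma_x=\int qB_x''\chi'$, we conclude that
$\E\max_S(-\widetilde\cH)\le N\sum_x\cP_{B_x}[\chi]$.

There are polynomially many sets $S\subset\mathcal B$ with radii in $N^{-3}\mathbb Z$, and the
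variance of $\widetilde\cH$ on $\mathcal B$ is $O(N^{4/3})$. Concentration on each of these sets,
followed by Lemma~\ref{lem:net}, completes the proof.
\end{proof}

\subsection{Lower bound: comparison with a quadratic field}\label{sec:low}

We work on the products of spheres $S_r=\{u:|u_x|^2=rN\text{ for all }x\}$. Let
$\xi(t)=\sum_{j\ge1}\gamma_jt^j$ with $\gamma_j\ge0$ and $\xi''(r)<\infty$. Let $X_x$ be
independent centred Gaussian fields on the ball $|w|^2\le rN$ with covariance $N\xi(w\cdot w'/N)$.
They satisfy the hypothesis of Lemma~\ref{lem:net}. Put
\[
\cX(u)=\sum_xX_x(u_x)-\tfrac12u\cdot Au .
\]
When $\gamma_1=0$, define
\begin{align*}
e(\xi,r)&=\sup\Big\{E:\ \max_{S_r}\cX>nE\text{ with overwhelming probability}\Big\},\\
P(\xi,r)&=\inf_\psi\ \frac14\int_0^{2r}\big[\,\xi''(r-q/2)\,\psi(q)+M(\psi(q))\,\big]\,dq ,
\end{align*}
where $\psi$ is nonnegative, concave and nondecreasing. We have $e<\infty$, since
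$\E\max\cX=O(N)$ by comparison with a linear field. We omit $r$ when $r=1$. By rescaling,
$e(\xi,r)=r\,e(\tilde\xi)$ and $P(\xi,r)=rP(\tilde\xi)$, where $\tilde\xi(t)=r^{-2}\xi(rt)$.

Our goal is $e\ge P$. We start with the quadratic case and a gluing inequality.

\begin{lemma}\label{lem:quad}
For $\xi(t)=J't^2/2$ with $J'\ge0$ we have
$e(\xi,r)\ge P(\xi,r)=\frac r2\inf_{m>0}(m+J'I_1(m))$.
\end{lemma}

\begin{proof}
The formula for $P$ follows by minimizing the integrand pointwise. Take $r=1$. We can write
$\cX(u)=-\frac12u\cdot Ku$, where $K=A+W$ is as in Lemma~\ref{lem:rmt} with variance $J'$. Let
$z=z_{J'}$ be the lower edge. Choose a Lipschitz $f\ge0$, supported within distance $\eps$ of $z$,
with $\int f\,d\rho_{J'}=1$.

With overwhelming probability $|N^{-1}\tr f(K)_{xx}-1|\le\eps$ for all $x$. Fix such a $K$. A
centred Gaussian vector $w$ with covariance $f(K)$ satisfies $|(K-z)w|\le\eps|w|$. Also
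$\operatorname{Var}|w_x|^2=O(N)$, so some such $w$ has $\big||w_x|^2/N-1\big|\le2\eps$ for all $x$.
Then $u=Cw\in S_1$, where $C$ multiplies each block by a scalar $1+O(\eps)$. Since $C$ commutes
with $W$,
\[
(K-z)u=C(K-z)w+(AC-CA)w
\]
has norm $O(\eps\sqrt n)$. Thus $\cX(u)\ge-n\,(z/2+O(\eps))$.
\end{proof}

\begin{lemma}\label{lem:glue}
Allow $\gamma_1\ge0$. Let $0<c<r$ and $\xi_c(t)=\xi(c+t)-\xi(c)-t\xi'(c)$. If $E<e(\xi_c,r-c)$,
then with overwhelming probability $\max_{S_r}\cX\ge\max_{S_c}\cX+nE$.
\end{lemma}

\begin{proof}
Fix $y\in S_c$, and let $T\subset\R^N$ be the orthogonal complement of all the $y_x$. For $w\in T$
with $|w|^2\le(r-c)N$, the field $X_x(y_x+w)$ has covariance $N\xi(c+w\cdot w'/N)$. It is thus, in
law, the sum of three independent terms: the constant $X_x(y_x)$, a linear form, and a field $X_x'$
with covariance $N\xi_c(w\cdot w'/N)$.

Given the linear forms, choose a subspace $T'\subset T$ of dimension $N'=N-2|\Omega|$ on which they
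all vanish. If $w\in S_{r-c}$ and all $w_x\in T'$, then $y+w\in S_r$ and $y\cdot Aw=0$. So
\[
\cX(y+w)-\cX(y)=\sum_xX_x'(w_x)-\tfrac12w\cdot Aw .
\]
Rescale $w$ by $\sqrt{N'/N}$. Up to a deterministic $O(1)$ bound on the error, the maximum of the
right side is $\sqrt{N/N'}$ times the maximum of the model $(\xi_c,r-c)$ in dimension $N'$. For
$E<E'<e(\xi_c,r-c)$ it therefore exceeds $nE'$ with overwhelming probability, uniformly in $y$.
Take a union bound over a net of $S_c$ and use Lemma~\ref{lem:net}.
\end{proof}

The next proposition is the central step of the paper.

\begin{proposition}\label{prop:sph}
If $\gamma_1=0$, then $e(\xi,r)\ge P(\xi,r)$.
\end{proposition}

\begin{proof}
Take $r=1$. By Slepian's inequality,
\begin{equation}\label{slep}
e(\xi)\ge e(\eta)\qquad\text{if }\xi\le\eta\text{ on }[-1,1]\text{ and }\xi(1)=\eta(1).
\end{equation}
Replacing $t^j$ by $t^2$ for all $j>p$ thus does not increase $e$. By Lemma~\ref{lem:var}(a) it
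changes $P$ by $o(1)$ as $p\to\infty$. So it suffices to treat polynomials.

Fix $\eps>0$ and an even $p\ge4$. Let $\mathcal C$ be the cone of polynomials
$\sum_{j=2}^p\gamma_jt^j$ with $\gamma_j\ge0$. For $0<c<1$ consider three linear maps of
$\mathcal C$ into itself:
\[
\xi^-(t)=\frac{\xi(ct)}{c^2},\qquad\xi^+(t)=\frac{\xi_c((1-c)t)}{(1-c)^2},\qquad
\hat\xi(t)=\sum_j\gamma_j\Big(\frac{p-j}{p-2}\,t^2+\frac{j-2}{p-2}\,t^p\Big).
\]
By the inequality of arithmetic and geometric means, $\hat\xi\ge\xi$ on $[-1,1]$. The difference
$\hat\xi-\xi$ has double zeros at $0$ and $1$. Lemma~\ref{lem:glue}, \eqref{slep} and
Lemma~\ref{lem:quad} give, for $0\le a\le1$,
\begin{equation}\label{three}
e(\xi)\ge c\,e(\xi^-)+(1-c)\,e(\xi^+),\quad
e(\xi)\ge e\big(\xi+a(\hat\xi-\xi)\big),\quad
e(\xi)\ge P\big(\xi(1)t^2\big)\ge0 .
\end{equation}
Let $e_*$ be the largest lower semicontinuous function on $\mathcal C$ below $e$. It also satisfies
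\eqref{three}, because each right side, written with $e_*$, is a lower semicontinuous minorant of
$e$. Define
\[
F(\xi)=P(\xi)-e_*(\xi)-\eps\,\Theta(\xi),\qquad\Theta(\xi)=2\xi'(1)-\xi''(0)\ \ge\ \xi'(1).
\]
As an infimum of affine functions $P$ is upper semicontinuous, and hence so is $F$. The choice
$\psi\equiv\eps$ gives $F(\xi)\le\frac12(M(\eps)-\eps\xi'(1))$. Therefore $F$ attains its maximum
at some $\xi\in\mathcal C$.

We claim that $\xi=\hat\xi$. Suppose not. Then $\gamma_j>0$ for some $2<j<p$. Consequently $\xi''$
is strictly increasing on $[0,1]$ and $\Theta(\hat\xi)<\Theta(\xi)$. Let $\psi$ be the minimizer
for $P(\xi)$. There are two cases.

\emph{Case 1: $\psi$ is not affine.} Choose $c\in(0,1)$ with $2(1-c)$ in the support of $\psi''$.
By Lemma~\ref{lem:var}(c), $P(\xi)=cP(\xi^-)+(1-c)P(\xi^+)$. On the other hand
\[
c\,\Theta(\xi^-)+(1-c)\,\Theta(\xi^+)=\Theta(\xi)-(1-c)\big(\xi''(c)-\xi''(0)\big)<\Theta(\xi).
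\]
With the first inequality in \eqref{three} this gives $F(\xi)<cF(\xi^-)+(1-c)F(\xi^+)$, which
contradicts maximality.

\emph{Case 2: $\psi$ is affine.} Let $\xi^a=\xi+a(\hat\xi-\xi)$, with minimizer $\psi_a$. Then
\[
P(\xi^a)\ge P(\xi)+\frac a4\int_0^2(\hat\xi-\xi)''(1-q/2)\,\psi_a(q)\,dq=P(\xi)+o(a).
\]
Indeed $\psi_a\to\psi$ in $L^1$ as $a\to0$, and the double zeros make $(\hat\xi-\xi)''$ orthogonal
to affine functions. By the second inequality in \eqref{three},
\[
F(\xi^a)\ge F(\xi)+\eps a\big(\Theta(\xi)-\Theta(\hat\xi)\big)+o(a),
\]
which again contradicts maximality.

Thus the maximizer has the form $\xi=\gamma_2t^2+\gamma_pt^p$. For a constant $\psi_0>0$, test
$P(\xi)$ with
\[
\psi(q)=\min\{\psi_0,\ \eps(1+pq/2)\},\qquad\text{for which}\qquad
M(\psi)\le M(\psi_0)+\frac1{\eps(1+pq/2)}
\]
by \eqref{M}. Integrating, and optimizing over $\psi_0$, we get
\[
P(\xi)\le P(\gamma_2t^2)+\eps p\gamma_p+\frac{\log(1+p)}{2\eps p}.
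\]
Now $P(\gamma_2t^2)\le e_*(\xi)$ by the third inequality in \eqref{three}, and
$p\gamma_p\le\Theta(\xi)$. So $\max F\le\log(1+p)/(2\eps p)$. This means that every
$\eta\in\mathcal C$ satisfies
\[
P(\eta)-e(\eta)\le\eps\,\Theta(\eta)+\frac{\log(1+p)}{2\eps p}.
\]
Fix $\eta$, let $p\to\infty$, and then let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Set
\[
J'=\frac1{I_2(\mu)},\qquad c=-\frac{2B'(Q)}{J'},\qquad r=c+\frac Q2,\qquad
\xi(t)=B(2r-2t)-B(2r).
\]
By \eqref{B}, $\xi$ has nonnegative Taylor coefficients. On the sphere $|w|^2=rN$ the fields $-V_x$
and $X_x$ have the same increments. Hence
\begin{equation}\label{restrict}
\E\max_{S_r}(-\cH)=\E\max_{S_r}\cX-n\mu r/2 .
\end{equation}
By concentration, all maxima over $S_r$ or $S_c$ below are within $o_P(N)$ of their means.

Let $\eta(t)=J't^2/2$. Then $\xi'(c)=\eta'(c)$, and by \eqref{stab},
$\xi''\le4B''(Q)\le\eta''$ on $[-c,c]$. So $\xi(c)-\xi(t)\ge\eta(c)-\eta(t)$ on $[-c,c]$.
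Sudakov--Fernique and Lemma~\ref{lem:quad}, in which the infimum is attained at $m=\mu$, give
\begin{equation}\label{outer}
\frac1n\E\max_{S_c}\cX\ge\frac c2\big(\mu+J'I_1(\mu)\big)-o(1)
=\frac{\mu c}2+\int_Q^\infty B''\chi-o(1).
\end{equation}
If $Q=0$, this and \eqref{restrict} finish the proof. If $Q>0$, then $\xi_c''(Q/2-q/2)=4B''(q)$, so
Proposition~\ref{prop:sph} and Lemma~\ref{lem:var}(c) give
\[
e(\xi_c,Q/2)\ge P(\xi_c,Q/2)=\frac14\int_0^Q\big[4B''\chi+M(\chi)\big].
\]
By Lemma~\ref{lem:glue} this amount adds to \eqref{outer} when we pass from $S_c$ to $S_r$.
Subtracting $\mu r/2=\mu c/2+\mu Q/4$ leaves exactly $\cP$.
\end{proof}

\section{Analysis of the results}\label{sec:an}

What remains is deterministic.

\subsection{The spectral density and its lower edge}

The diagonal part of \eqref{main} is the convergence of Stieltjes transforms, so it gives the
convergence of the spectral measure. By Lemma~\ref{lem:rmt} the lower edge is
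$\mueff+z_J=\Psi(m_*)-\Psi(\mu_c)$, which is \eqref{edge}. We have $m_*\ge\mu$ because
$\chi(0)\le I_1(\mu)$, and $m_*\ge\mu_c$ by \eqref{stab}. The gap vanishes exactly when
$m_*=\mu_c$.

\subsection{The phases, $\mueff$ and the gap}

Put $\chi_c(q)=I_1(m_c(q))$, so that $4B''=-M'(\chi_c)$. Two facts follow from the strict convexity
of $M$. First, $h=M'(\chi)-M'(\chi_c)$ has the sign of $\chi-\chi_c$. Second, the function
\begin{equation}\label{pointwise}
\min\{\chi_c(q),\,I_1(\mu)\}
\end{equation}
minimizes the integrand of \eqref{P} at each $q$, under the constraint $\chi\le I_1(\mu)$.
Differentiating the definition of $m_c$, with $I_l'=-lI_{l+1}$, gives
\begin{equation}\label{chic}
\chi_c'=-\frac{B'''I_2^2}{2B''I_3}>0,\qquad
\frac{\chi_c''}{(\chi_c')^2}=\frac{2I_3\,\cA}{I_2^2\,(B''')^2}.
\end{equation}
So \eqref{pointwise} is nondecreasing, and it equals $\chi$ whenever it is concave.

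\subsubsection{Replica-symmetric phase}

If $\mu\ge\mu_c$, then \eqref{pointwise} is constant. So $\pi=0$ and $m_*=\mu$. Conversely $\pi=0$
implies $\mu=m_*\ge\mu_c$. Since $\Psi'(\mu_c)=0$ and $\Psi''=2JI_3$, Theorem~\ref{thm:phases}(i)
follows from \eqref{edge}.

\subsubsection{Full RSB phase}

If $\supp\pi$ accumulates at $0$, so do the zeros of $g$. Then $h(0)=-g''(0)=0$, which means
$m_*=\mu_c$. If $\mu<\mu_c$ and $\cA\le0$ on the stated range, \eqref{chic} shows that
\eqref{pointwise} is concave. Hence $\chi(0)=\chi_c(0)$, and again $m_*=\mu_c$. If $\cA<0$ there,
$\pi$ has a positive density near $0$. This proves (ii).

\subsubsection{One-step RSB phase}\label{sec:onestep}

Here $\chi(q)=I_1(\mu)-\frac v2(Q-q)_+$, and $q=0$ gives the first equation in \eqref{one1}. The
conditions $g(Q)=g'(Q)=0$ say that
\begin{equation}\label{orth}
\int_0^Qh(q)\,dq=\int_0^Qq\,h(q)\,dq=0 .
\end{equation}
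With $m=M(\chi(q))$ we have $M'(\chi)\,dq=\frac2v\,dm$ and $q=\frac2v(I_1(m)-I_1(m_*))$. This turns
\eqref{orth} into the second equation in \eqref{one1} and \eqref{one2}. Inserting \eqref{one1} in
$\mueff=\Psi(m_*)$ gives \eqref{one3}.

Now assume only that $\mu<\mu_c$, so that $Q>0$, and that $\cA>0$ on $(0,Q)$. Then $\chi-\chi_c$ is
strictly concave on $[0,Q]$, and $g''=-h$ has at most two zeros there. By Rolle's theorem the
double zeros of $g$ at $0$ and $Q$ produce two zeros $0<q_1<q_2<Q$ of $h$. A third double zero
would produce four. So $\pi$ is a single atom. Strict concavity also gives $\chi(0)<\chi_c(0)$, that
is, $m_*>\mu_c$. This proves (iii).

For (iv), note that \eqref{orth} holds in every phase and that $h\le4B''-1/I_2(\mu)$. So the mean
of $4B''$ over $[0,Q]$ is at least $1/I_2(\mu)$, which tends to $4B''(0)$. Hence $Q\to0$ as
$\delta\to0$, and the preceding paragraph applies. On $[0,Q]$ the function $\chi$ is the line
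meeting $\chi_c$ at $q_1$ and $q_2$. As $\chi_c$ is of class $C^3$,
\begin{equation}\label{chord}
\chi_c(q)-\chi(q)=\tfrac12\chi_c''(0)\,(q-q_1)(q-q_2)\,(1+O(Q)).
\end{equation}
The function $h$ has the same form, with another nonzero constant. By \eqref{orth}, therefore,
$(q-q_1)(q-q_2)$ agrees on $[0,Q]$, up to $O(Q^3)$, with the Legendre polynomial $q^2-Qq+Q^2/6$.
Evaluate \eqref{chord} at $q=Q$ and at $q=0$. With $I_l=I_l(\mu_c)$, this gives
\[
Q=\frac{I_2\,\mu_c\,\delta}{\chi_c'(0)}+O(\delta^2),\qquad
m_*-\mu_c=\frac{\chi_c''(0)\,Q^2}{12\,I_2}+O(\delta^3).
\]
Since $\frac12\Psi''(\mu_c)=I_3/I_2$,
\[
\lambda_e=\frac{I_2I_3\,\mu_c^4}{144}\Big(\frac{\chi_c''(0)}{\chi_c'(0)^2}\Big)^2\delta^4
+O(\delta^5).
\]
By \eqref{chic} this is \eqref{quartic}, and Theorem~\ref{thm:phases} is proved.

\subsection{Spatial structure of the Green function}

As $\lambda\uparrow\lambda_e$, the variable $z=\lambda-\mueff$ increases to $z_J$, and the solution
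$m$ of \eqref{branch} decreases to $\mu_c$. So the limiting Green function at the edge is
$-(\mu_c+A)^{-1}$. This completes the proof of Theorem~\ref{thm:main}. For $A=-t_0\Delta$ it is, up
to sign, the lattice propagator whose range at weak disorder is the Larkin length
$\sqrt{t_0/\mu_c}$. It is the same in all phases because the minimization enters \eqref{main} only
through a shift of $\lambda$.

\section{Conclusion}\label{sec:con}

On a fixed homogeneous lattice, passing from a generic point to the global minimum changes the
limiting Green function of the Hessian by a single scalar shift. This shift is the derivative of
the ground state energy under a translation of the argument of $B$. Together,
Propositions~\ref{prop:up} and~\ref{prop:low} identify that energy: $\cH(u_0)/n\to-\cP$ in
probability. Both follow from Gaussian comparison, with a linear field on one side and a quadratic
field on the other.

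The method controls only the bulk of the spectrum. It does not decide whether the smallest
eigenvalue converges to $\lambda_e$ in the gapped phases. Nor does it reach the regime where $L$
grows with $N$, in which localization is expected to matter.

\appendix
\section{Proof of Lemma~\ref{lem:var}}

(a) The integrand of \eqref{gen} is nonnegative, and a suitable constant $\chi$ gives a finite
value. A minimizing sequence is uniformly bounded. For $\ell=\infty$ this is the constraint. For
$\ell<\infty$ it follows from $\chi(q)\ge\chi(\ell)q/\ell$ and $\int qb>0$. Helly's theorem and
Fatou's lemma give a minimizer, which we define at $0$ by continuity. It is unique because $M$ is
strictly convex.

If $\ell<\infty$ and $b_k\to b$ uniformly, the corresponding minimizers are uniformly bounded for
the same reason. They are then a minimizing sequence for $b$, and continuity follows from
compactness and uniqueness.

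Suppose $\chi(0)=0$. Finiteness of the integral gives $\chi>0$ on $(0,\ell)$. Since $b$ is bounded
and $M'(0+)=-\infty$, the integrand is strictly decreasing in $\chi$ for small $\chi$, uniformly in
$q$. For small $a>0$, replace $\chi$ on $[0,a]$ by its tangent at $a$. This is admissible, and it
strictly lowers \eqref{gen} unless $\chi$ is linear on $[0,a]$. But in that case
$\int_0^aM(\chi)=\infty$ by \eqref{M}. Hence $\chi(0)>0$. In particular $h$ is continuous and $g$
is of class $C^2$, with $g''=-h$ and $g(0)=g'(0)=0$.

(b) For finite $a\in(0,\ell]$ and small $\eps>0$, both functions
\[
\chi(q)-\eps(a-q)_+\qquad\text{and}\qquad\chi(q)+\eps\int_{(0,a]}(a'-q)_+\,\pi(da')
\]
are admissible. Their first variations give $g(a)\ge0$ and $\int_{(0,a]}g\,d\pi\le0$. So $g=0$ on
$\supp\pi$. At points of $\supp\pi\cap(0,\ell)$ the function $g$ has an interior minimum, so $g'=0$
there.

(c) If $\ell<\infty$, adding small constants to $\chi$ shows that $g'(\ell)=0$. So either of the
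two intervals, say $[a_1,a_2]$, satisfies $g(a_1)=g'(a_1)=g'(a_2)=0$. Write a competitor as
$\psi(q)=\psi(a_2)-\int(a'-q)_+\,\pi_\psi(da')$, with $\pi_\psi$ a measure on $(a_1,a_2]$. Fubini's
theorem gives
\[
\int_{a_1}^{a_2}h\psi=\int g\,d\pi_\psi\ge0 .
\]
There is equality for $\psi=\chi$, since $g=0$ on $\supp\pi$. Thus $\int h(\psi-\chi)\ge0$, and the
convexity of $M$ gives the claim. \qed

\begin{thebibliography}{99}

\bibitem{FLD} Y.~V. Fyodorov and P.~Le Doussal, Manifolds pinned by a high-dimensional random
landscape: Hessian at the global energy minimum, \emph{J. Stat. Phys.} \textbf{179} (2020)
176--215; arXiv:1903.07159.

\bibitem{FLD0} Y.~V. Fyodorov and P.~Le Doussal, Hessian spectrum at the global minimum of
high-dimensional random landscapes, \emph{J. Phys. A} \textbf{51} (2018) 474002; arXiv:1806.05294.

\bibitem{MP} M.~M\'ezard and G.~Parisi, Replica field theory for random manifolds,
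\emph{J. Physique I} \textbf{1} (1991) 809--836.

\bibitem{XZ} H.~Xu and Q.~Zeng, Hessian spectrum at the global minimum and topology trivialization
of locally isotropic Gaussian random fields, \emph{Ann. Appl. Probab.} \textbf{35} (2025)
1668--1715; arXiv:2210.15254.

\bibitem{BBM} G.~Ben Arous, P.~Bourgade and B.~McKenna, Landscape complexity beyond invariance and
the elastic manifold, \emph{Comm. Pure Appl. Math.} \textbf{77} (2024); arXiv:2105.05051.

\bibitem{BK1} G.~Ben Arous and P.~Kivimae, The free energy of the elastic manifold,
arXiv:2410.19094.

\bibitem{BK2} G.~Ben Arous and P.~Kivimae, The Larkin mass and replica symmetry breaking in the
elastic manifold, arXiv:2410.22601.

\bibitem{Pastur} L.~A. Pastur, On the spectrum of random matrices, \emph{Theor. Math. Phys.}
\textbf{10} (1972) 67--74.

\bibitem{KP} A.~M. Khorunzhy and L.~A. Pastur, Limits of infinite interaction radius,
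dimensionality and the number of components for random operators with off-diagonal randomness,
\emph{Comm. Math. Phys.} \textbf{153} (1993) 605--646.

\bibitem{CS} W.-K. Chen and A.~Sen, Parisi formula, disorder chaos and fluctuation for the ground
state energy in the spherical mixed $p$-spin models, \emph{Comm. Math. Phys.} \textbf{350} (2017)
129--173.

\bibitem{JT} A.~Jagannath and I.~Tobasco, Low temperature asymptotics of spherical mean field spin
glasses, \emph{Comm. Math. Phys.} \textbf{352} (2017) 979--1017; arXiv:1602.00657.

\bibitem{Guerra} F.~Guerra, Broken replica symmetry bounds in the mean field spin glass model,
\emph{Comm. Math. Phys.} \textbf{233} (2003) 1--12.

\bibitem{Ruelle} D.~Ruelle, A mathematical reformulation of Derrida's REM and GREM,
\emph{Comm. Math. Phys.} \textbf{108} (1987) 225--239.

\bibitem{ASS} M.~Aizenman, R.~Sims and S.~L. Starr, Extended variational principle for the
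Sherrington--Kirkpatrick spin-glass model, \emph{Phys. Rev. B} \textbf{68} (2003) 214403.

\bibitem{Subag1} E.~Subag, Following the ground states of full-RSB spherical spin glasses,
\emph{Comm. Pure Appl. Math.} \textbf{74} (2021) 1021--1044; arXiv:1812.04588.

\bibitem{Subag2} E.~Subag, Free energy landscapes in spherical spin glasses, \emph{Duke Math. J.}
\textbf{173} (2024).

\bibitem{Sellke} M.~Sellke, On marginal stability in low temperature spherical spin glasses,
arXiv:2409.15728.

\bibitem{HS} B.~Huang and M.~Sellke, A constructive proof of the spherical Parisi formula,
arXiv:2311.15495.

\bibitem{AT} R.~J. Adler and J.~E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007,
Chapter~2.

\end{thebibliography}

\end{document}
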